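\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}

\title[The rate of global approximation]{The rate of global approximation by two-layer neural networks with ReLU activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast two-layer ReLU networks with $n$ neurons can approach a smooth function on all of $\R^d$ when the error is divided by $(1+|x|)^\alpha$. We determine the exponent for every nonzero Schwartz function, every $d\ge2$ and every $\alpha>0$, with no restriction on the parameters of the network. It has two phase transitions, at $\alpha=1-\frac3{2d}$ and $\alpha=\frac32$, and is constant between them. All powers of the ReLU are covered.
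\end{abstract}

\maketitle

\section{Introduction}

A two-layer neural network applies a nonlinear function, the activation, to finitely many affine functions of the input, and returns a linear combination of the results. We take as activation ${\rm ReLU}(t)=t_+:=\max(t,0)$, or more generally its $k$-th power for a fixed integer $k\ge1$. The networks on $\R^d$ with $n$ neurons form the set
\[
{\mathcal X}_n:=\Big\{x\mapsto\sum_{i=1}^n c_i(a_i\cdot x+b_i)_+^k\,:\,a_i\in\R^d,\ b_i,c_i\in\R\Big\}.
\]

Classical universality theorems, such as \cite{Cybenko89}, deal with one compact set at a time. Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS20} measured the error on the whole real line, after dividing it by $1+|x|$, and identified the closure of the ReLU networks. They treated higher powers in \cite{HIIS23}. These results do not count neurons. When $d\ge2$, a neuron bends along a whole hyperplane, so whatever is done for accuracy near the origin has an effect far from it. How many neurons does global accuracy cost, and how does the cost depend on the growth that we tolerate?

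For $\alpha>0$ put
\[
\|f\|_{(\alpha)}:=\sup_{x\in\R^d}\frac{|f(x)|}{(1+|x|)^\alpha}\in[0,\infty],
\qquad
E_n(f,\alpha):=\inf_{R\in{\mathcal X}_n}\|f-R\|_{(\alpha)}.
\]
The norm of \cite{HIIS20} corresponds to $\alpha=1$. Our answer involves two thresholds,
\[
\alpha_-:=k-\frac{2k+1}{2d},\qquad \alpha_+:=k+\frac12,
\]
and the continuous function
\[
r(\alpha):=
\begin{cases}
\dfrac{d+2\alpha}{2(d-1)}&(0<\alpha\le\alpha_-),\\[3mm]
\dfrac{d+2k+1}{2d}&(\alpha_-\le\alpha\le\alpha_+),\\[3mm]
\dfrac{(k+1)(d+2\alpha)}{d+2\alpha+(2k+1)(d-1)}&(\alpha\ge\alpha_+).
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\alpha>0$ and $r=r(\alpha)$. For every nonzero real-valued Schwartz function $f$ on $\R^d$ we have $E_n(f,\alpha)=n^{-r+o(1)}$. More precisely, with constants independent of $n\ge2$,
\begin{align*}
n^{-r}&\lesssim E_n(f,\alpha)\lesssim n^{-r}&&(\alpha<\alpha_+,\ \alpha\ne\alpha_-),\\
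n^{-r}&\lesssim E_n(f,\alpha)\lesssim n^{-r}\sqrt{\log n}&&(\alpha>\alpha_+),\\
n^{-r}&\lesssim E_n(f,\alpha)\lesssim n^{-r}(\log n)^{\frac{2k+1}{2d}}&&(\alpha=\alpha_-),\\
n^{-r}/\log n&\lesssim E_n(f,\alpha)\lesssim n^{-r}&&(\alpha=\alpha_+).
\end{align*}
\end{theorem}

For example, take the ReLU and the Gaussian in the plane. The exponent is $1+\alpha$ up to $\alpha=\frac14$, stays at $\frac54$ until $\alpha=\frac32$, and then equals $\frac{4+4\alpha}{5+2\alpha}$. In the norm of \cite{HIIS20} the exact order is $n^{-5/4}$.

In the first range, the only obstruction is the number of directions $a_i$. In the second, the neurons have to be spread over the $d$-dimensional space of hyperplanes. In the third, it pays to use fewer directions, each with many biases. The exponent tends to $k+1$ as $\alpha\to\infty$, but no polynomial weight attains this value.

We end this section with a comparison to earlier work. Density theorems on $\R^d$ can be found in \cite{CST23,NeSc24,Nuland24}, and \cite{AbDi24} gives the rate $n^{-1/2}$ in weighted Sobolev norms. On bounded domains, Siegel and Xu \cite{SiXu22} obtained the $L^2$-rate $n^{-k-1}$ for very smooth functions. The closest results concern the sphere, to which the case $\alpha=k$ is related by homogenization, as in \cite{Bach17}. The middle exponent for $k=1$ is that of the approximation of zonoids by zonotopes. There the lower bound, for positive coefficients, is due to Bourgain, Lindenstrauss and Milman \cite{BLM89}, and the matching upper bound to Matou\v{s}ek \cite{Matousek96} and Siegel \cite{Siegel23}. Siegel also treats higher powers on a ball, and our upper bound for $k\le\alpha\le\alpha_+$ should be regarded as essentially theirs. Mao and Xu \cite{MaXu25} proved that the middle exponent cannot be exceeded for smooth functions on the sphere, provided that the inner parameters are antipodally quasi-uniform. Theorem \ref{thm:main} makes no assumption on signs, sizes or positions of parameters. To our knowledge, the two transitions and the third exponent are new.

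Our upper bounds use the partial coloring method of \cite{Matousek96,Siegel23}, applied to many anisotropic partitions at once. Our lower bounds follow the classical idea from numerical integration of testing against a function that vanishes at all nodes; see \cite{Novak88}, and \cite{Logan75} for a related use in tomography. Cutting out a small ball around each node does not give the third exponent. We use instead an analogue of a Blaschke product whose spectrum lies in a cone.

\section{Proof of the main theorem}

We abbreviate
\[
\kappa:=k+\tfrac12,\qquad s:=\tfrac d2+\kappa,\qquad \gamma:=\tfrac d2+\alpha.
\]
The three values of $r(\alpha)$ are then
\[
\frac{\gamma}{d-1},\qquad \frac sd,\qquad \frac{(k+1)\gamma}{\gamma+(d-1)\kappa}.
\]
Implicit constants may depend on $d,k,\alpha,f$ and on the orders of the derivatives involved. We use $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and $t_+^0$ is the indicator of $\{t>0\}$.

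\begin{definition}
For $x=(x',x_d)\in\R^{d-1}\times\R$ and $\eta\in\R^{d-1}$, put
\[
L_x(\eta):=\eta\cdot x'+x_d.
\]
The point $z=(\eta,b)\in\R^d$ represents the neuron $x\mapsto(L_x(\eta)-b)_+^k$. We write $E_n^*(f,\alpha)$ for the infimum of $\|f-R\|_{(\alpha)}$ over all sums $R(x)=\sum_{i=1}^ng_i(a_i\cdot x)$ with $g_i\in{\rm C}(\R)$ and $a_i\ne0$. Clearly $E_n^*\le E_n$.
\end{definition}

\subsection{Test functions}

Let $\widetilde u(\eta,\tau):=\int u(\eta,b)e^{-ib\tau}db$. For $\rho\ge1$, let ${\mathcal U}_\rho$ be the space of complex-valued Schwartz functions $u$ on $\R^d$ such that $\widetilde u$ is supported in $\{|\eta|\le1,\ \rho/2\le\tau\le4\rho\}$. For $u\in{\mathcal U}_\rho$, define a Schwartz function $\psi_u$ by
\[
\widehat{\psi_u}(\tau\eta,\tau):=\frac{(-i\tau)^{k+1}}{k!}\,\widetilde u(\eta,\tau)\quad(\tau>0),
\qquad \widehat{\psi_u}(\xi):=0\quad(\xi_d\le0).
\]
Put $l_0:=\lfloor\gamma\rfloor+1$.

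\begin{lemma}\label{lem:test}
Let $u\in{\mathcal U}_\rho$.
\begin{enumerate}
\item The function $\psi_u$ annihilates all polynomials and all continuous functions of $x'$ of polynomial growth. Moreover,
\[
\int\psi_u(x)(L_x(\eta)-b)_+^k\,dx=u(\eta,b).
\]
\item Let $T\ge1$. If $\|b^l\partial_\eta^\beta u\|_{L^2}\le A(\rho T)^{|\beta|}$ whenever $l+|\beta|\le l_0$, then
\[
\int|\psi_u(x)|(1+|x|)^\alpha dx\lesssim A\rho^sT^\gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first claim holds because $\widehat{\psi_u}$ vanishes near $\{\xi_d=0\}$. The image of $\psi_u\,dx$ under $x\mapsto L_x(\eta)$ has Fourier transform $\tau\mapsto\widehat{\psi_u}(\tau\eta,\tau)$. Its density is therefore $(-\partial_t)^{k+1}u(\eta,t)/k!$, and integration by parts gives the formula.

(2) In the coordinates $\xi=(\tau\eta,\tau)$ we have
\[
\nabla_{\xi'}=\tau^{-1}\nabla_\eta,\qquad
\partial_{\xi_d}=\partial_\tau-\tau^{-1}\eta\cdot\nabla_\eta,\qquad
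d\xi=\tau^{d-1}d\eta\,d\tau.
\]
So a derivative of $\widehat{\psi_u}$ of order $j\le l_0$ is a combination, with coefficients polynomial in $\eta$, of terms $\tau^{k+1-a}\partial_\eta^\beta\partial_\tau^l\widetilde u$ with $|\beta|\le a$ and $a+l=j$. Its norm in $L^2(d\xi)$ is $O(A\rho^sT^j)$. By Plancherel's theorem,
\[
\|(1+|x|/T)^{l_0}\psi_u\|_{L^2}\lesssim A\rho^s.
\]
Since $\|(1+|x|)^\alpha(1+|x|/T)^{-l_0}\|_{L^2}\lesssim T^\gamma$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Thus oscillation of $u$ in $\eta$ is penalized by the weight unless $u$ oscillates at least as fast in $b$. The next lemma produces zeros at arbitrary points without this penalty. Let
\[
\Gamma:=\{(\lambda,\tau)\in\R^{d-1}\times\R\,:\,|\lambda|\le\tau\}.
\]

\begin{lemma}\label{lem:product}
For every finite set $X\subset\R^d$ and every $M>0$ there is a smooth function $W:\R^d\to{\mathbb C}$ such that:
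\begin{enumerate}
\item $|W|\le1$, and $W=0$ on $X$;
\item $\widehat W$ is a finite measure supported in $\Gamma$;
\item $\displaystyle\int_\R\frac{|1-W(\eta,b)|^2}{1+b^2}\,db\le\frac{4\pi\,\#X}{M}$ for every $\eta$;
\item $\|\partial_b^jW\|_{L^2}^2\lesssim M^{2j-d}\,\#X$ for every integer $j>d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon:=1/(4d)$. For ${\rm Im}\,\zeta\ge0$ define, using the principal branch,
\[
w(\zeta):=\frac{2}{q+q^{1-\varepsilon}},\qquad q:=1-i\zeta.
\]
Then $w(0)=1$. As a function of $q$, this expression is holomorphic on ${\mathbb C}\setminus(-\infty,0]$ and is bounded there by $2/|q|$, since ${\rm Re}\,q^{-\varepsilon}>0$. Cauchy's estimates give
\[
|w^{(j)}(t)|\lesssim(1+|t|)^{-1-j}\qquad(t\in\R).
\]
The function $w$ lies in the Hardy space $H^2$ of the upper half-plane, and $w'\in L^2(\R)$. Hence $\widehat w$ is integrable and supported in $[0,\infty)$. For ${\rm Im}\,\zeta\ge0$ we have ${\rm Re}\,q\ge1$ and $|w|\ge1/|q|$, so
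\begin{equation}\label{eq:damp}
|1-w|^2=1-|w|^2({\rm Re}\,q+{\rm Re}\,q^{1-\varepsilon}-1)
\le1-\sin\Big(\frac{\pi\varepsilon}2\Big)|q|^{-1-\varepsilon}.
\end{equation}

Fix a smooth probability density $p$ supported in the unit ball of $\R^{d-1}$, and set
\[
\omega(\eta,\zeta):=\int p(y)w(\zeta+y\cdot\eta)\,dy,\qquad
W(z):=\prod_{z_0\in X}\big(1-\omega(M(z-z_0))\big).
\]
Property (1) follows from \eqref{eq:damp} and $\omega(0)=1$. The Fourier transform of $\omega$ is a finite measure carried by the points $(\tau y,\tau)$ with $|y|\le1$ and $\tau\ge0$. Since $0\in\Gamma$ and $\Gamma+\Gamma\subset\Gamma$, we get (2).

For fixed $\eta$, the function $W(\eta,\cdot)$ is holomorphic and bounded by $1$ on the closed upper half-plane. Its factors are also bounded by $1$, and each is within $2/M$ of $1$ at the point $i$. Thus $|1-W(\eta,i)|\le2\,\#X/M$. Now $|1-W|^2\le2\,{\rm Re}(1-W)$, and Poisson's formula gives (3).

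By scaling, it suffices to prove (4) for $M=1$. Write $\langle z\rangle:=1+|z|$. We claim that, for some $c>0$ and all $z\in\R^d$ and $j\ge1$,
\begin{equation}\label{eq:omega}
|1-\omega(z)|\le1-c\langle z\rangle^{-1-\varepsilon},\qquad
|\partial_b^j\omega(z)|\lesssim\langle z\rangle^{-1-\varepsilon}\langle z\rangle^{-j(1-2\varepsilon)}.
\end{equation}
The first bound follows from \eqref{eq:damp}. If $|\eta|\le1$ or $|b|\ge2|\eta|$, then $1+|b+y\cdot\eta|\gtrsim\langle z\rangle$ for $|y|\le1$, so $|\partial_b^j\omega|\lesssim\langle z\rangle^{-1-j}$. Otherwise $|\eta|\gtrsim\langle z\rangle$, and $j$ integrations by parts in $y$, in the direction of $\eta$, give
\[
|\partial_b^j\omega(z)|\lesssim|\eta|^{-j}\int_{-1}^1\frac{dt}{1+\big|b+t|\eta|\big|}\lesssim\langle z\rangle^{-1-j+\varepsilon}.
\]
This proves \eqref{eq:omega}.

Put $\Theta(z):=\sum_{z_0\in X}\langle z-z_0\rangle^{-1-\varepsilon}$. In each term of Leibniz's formula for $\partial_b^jW$, between $1$ and $j$ factors are differentiated. The product of the other factors has modulus at most $e^{-c(\Theta-j)}$. By \eqref{eq:omega},
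\[
|\partial_b^jW(z)|\lesssim(1+{\rm dist}(z,X))^{-j(1-2\varepsilon)}\sum_{t=1}^j\Theta(z)^te^{-c\Theta(z)}.
\]
The last sum is bounded independently of $X$. For $j>d/2$ we have $2j(1-2\varepsilon)\ge(d+1)(1-\frac1{2d})>d$, and (4) follows.
\end{proof}

\subsection{The lower bounds}

From now on $\rho$ runs over $1,2,4,\dots$.

\begin{proposition}\label{prop:lower}
Let $f$ be a nonzero real-valued function in the Sobolev space $H^s(\R^d)$. For all $n\ge1$ and all real $m\ge1$,
\begin{gather}
E_n^*(f,\alpha)\gtrsim n^{-\gamma/(d-1)},\label{eq:low1}\\
E_n(f,\alpha)\gtrsim\Big(m^\gamma\sum_{\rho\le m}\rho^{s-\gamma}+n^{k+1}m^{-(d-1)\kappa}\Big)^{-1}.\label{eq:low2}
\end{gather}
\end{proposition}

\begin{proof}
A rotation and a dilation change the errors by bounded factors, so we may assume that $(0,\dots,0,\frac32)\in{\rm supp}\,\widehat f$. Since $f\in H^s$, the functional
\[
\Lambda(u):=\frac{(-i)^{k+1}}{(2\pi)^dk!}\int_{\R^{d-1}}\int_0^\infty
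\overline{\widehat f(\tau\eta,\tau)}\,\tau^{k+d}\,\widetilde u(\eta,\tau)\,d\tau\,d\eta
\]
is bounded on $L^2(\R^d)$. For $u\in{\mathcal U}_\rho$, Parseval's formula gives $\Lambda(u)=\int f\psi_u$. By our normalization of $f$, we can choose $u^0(\eta,b)=\chi(\eta)v(b)$ with
\[
\chi\in C_{\rm c}^\infty(\{|\eta|<1\}),\qquad \widehat v\in C_{\rm c}^\infty((1,2)),\qquad \Lambda(u^0)=1.
\]
Fix a nonnegative $\chi_*\in C_{\rm c}^\infty(\R^{d-1})$ whose integer translates sum to $1$. For $Q\in{\mathbb Z}^{d-1}$ put $\chi_Q(\eta):=\chi(\eta)\chi_*(m\eta-Q)$. These functions sum to $\chi$, their supports have bounded overlap and measure $O(m^{1-d})$, and $|\partial^\beta\chi_Q|\lesssim m^{|\beta|}$. Below, $\theta\in(0,1)$ is a small constant, independent of $n$, $m$ and the approximant.

\smallskip
{\em Proof of \eqref{eq:low1}.}
Let $R=\sum_{i\le n}g_i(a_i\cdot x)$ satisfy $\|f-R\|_{(\alpha)}<\infty$. Then $R$ is a tempered distribution, and $\widehat R$ is supported in the union of the lines $\R a_i$. Indeed, if $\xi$ is on none of them, choose $e_i\perp a_i$ with $e_i\cdot\xi\ne0$, and use $\partial_{e_1}\cdots\partial_{e_n}R=0$.

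Take $m=(n/\theta)^{1/(d-1)}$. Let $u:=v\sum_Q\chi_Q$, where we omit the $O(n)$ indices $Q$ for which $({\rm supp}\,\chi_Q)\times\{1\}$ meets one of the lines. Then $u\in{\mathcal U}_1$ and $\int R\psi_u=0$. Also $\|u-u^0\|_{L^2}^2\lesssim\theta$, so $|\Lambda(u)|\ge\frac12$ if $\theta$ is small. Lemma \ref{lem:test} with $\rho=1$ and $T=m$ gives
\[
\frac12\le\Big|\int(f-R)\psi_u\Big|\lesssim m^\gamma\|f-R\|_{(\alpha)}.
\]

\smallskip
{\em Proof of \eqref{eq:low2}.}
Let $R\in{\mathcal X}_n$. Since $t^k=t_+^k+(-1)^k(-t)_+^k$, there is a set $X\subset\R^d$ of at most $n$ points such that
\[
R(x)=\sum_{z=(\eta,b)\in X}c_z(L_x(\eta)-b)_+^k+R_0(x),
\]
where $R_0$ is a polynomial plus a network depending only on $x'$.

Put $M:=\theta^{-2}nm^{1-d}$ and $X_Q:=X\cap({\rm supp}\,\chi_Q\times\R)$. Then $\sum_Q\#X_Q\lesssim n$. Call $Q$ light if $\#X_Q\le\theta M$. Only $O(\theta m^{d-1})$ indices are not light. Let $W_Q$ be given by Lemma \ref{lem:product} for $X_Q$ and $M$, and set
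\[
u(\eta,b):=v(b)\sum_{Q\ {\rm light}}\chi_Q(\eta)W_Q(\eta,b).
\]
Each summand vanishes on $X$. By Lemma \ref{lem:product}(3) and the bound on the number of omitted indices, $\|u-u^0\|_{L^2}^2\lesssim\theta$. We fix $\theta$ so small that $|\Lambda(u)|\ge\frac12$.

Decompose $W_Q=\sum_\rho W_{Q,\rho}$ by a smooth dyadic partition of unity in the frequency $\tau$ dual to $b$. The first piece has $|\tau|\le2$, and the others have $\rho/2\le|\tau|\le2\rho$. By Lemma \ref{lem:product}(2), the series converges uniformly, and $W_{Q,\rho}$ has spectrum in $\{|\lambda|\le\tau\le2\rho\}$. Bernstein's inequality and Lemma \ref{lem:product}(1),(4) give
\begin{align}
\|\partial_\eta^\beta W_{Q,\rho}\|_{L^\infty}&\lesssim\rho^{|\beta|},\label{eq:Winf}\\
\|\partial_\eta^\beta W_{Q,\rho}\|_{L^2}&\lesssim\rho^{|\beta|}(\#X_Q)^{1/2}M^{-d/2}(M/\rho)^j
\quad(\rho\ge2,\ j>d/2).\label{eq:W2}
\end{align}
The functions $u_\rho:=v\sum_{Q\ {\rm light}}\chi_QW_{Q,\rho}$ belong to ${\mathcal U}_\rho$, and $\sum_\rho u_\rho=u$ both pointwise and in $L^2$. Write $\psi_\rho:=\psi_{u_\rho}$. By Lemma \ref{lem:test}(1),
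\[
\sum_\rho\int R\psi_\rho=\sum_{z\in X}c_zu(z)=0,\qquad
\sum_\rho\int f\psi_\rho=\Lambda(u).
\]
Therefore
\begin{equation}\label{eq:dual}
\frac12\le\|f-R\|_{(\alpha)}\sum_\rho\int|\psi_\rho(x)|(1+|x|)^\alpha dx.
\end{equation}

For $\rho\le m$, \eqref{eq:Winf} shows that Lemma \ref{lem:test}(2) applies with $T=m/\rho$ and $A\lesssim1$. These terms contribute $O(m^\gamma\sum_{\rho\le m}\rho^{s-\gamma})$ to the sum in \eqref{eq:dual}.

For $\rho>m$, \eqref{eq:W2} and bounded overlap allow $T=1$ and $A\lesssim n^{1/2}M^{-d/2}(M/\rho)^j$. We take $j=\lfloor d/2\rfloor+1<s$ when $\rho\le M$, and $j=\lfloor s\rfloor+1$ when $\rho>M$. Summing two geometric series, we find that these terms contribute
\[
O(n^{1/2}M^{s-d/2})=O(n^{k+1}m^{-(d-1)\kappa}).\qedhere
\]
\end{proof}

\subsection{A quadrature lemma}

Put $I:=[-1,1)^{d-1}$ and $\Omega:=I\times[-1,1)$, and fix an integer $P\ge\max(\alpha,2k)$. Let ${\mathcal F}$ consist of the sums of at most $k+2$ functions of the form $\pi1_{\{\ell>0\}}$, where $\pi$ is a real polynomial on $\R^d$ of degree at most $P$ and $\ell$ is affine. We use two known facts.

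\smallskip
(a) The subgraph of a member of ${\mathcal F}$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree, so ${\mathcal F}$ is a VC-subgraph class. By \cite[Theorem 2.6.7]{VaWe96}, there is $C_1=C_1(d,k,P)$ with the following property. For every finite positive measure $\mu$, every Borel set $S$ and every integer $t\ge1$, the class
\[
{\mathcal F}_S:=\{\phi1_S\,:\,\phi\in{\mathcal F},\ |\phi|\le1\mbox{ on }S\}
\]
contains a $2^{-t}\mu(S)^{1/2}$-net for $L^2(\mu)$ with at most $e^{C_1t}$ elements.

\smallskip
(b) Let $v_1,v_2,\ldots\in\R^q$ and $c_1,c_2,\ldots\ge0$ satisfy $\sum_le^{-c_l^2/16}\le q/16$. Then some $y\in[-1,1]^q$ has at least $q/2$ coordinates equal to $\pm1$ and satisfies $|y\cdot v_l|\le c_l|v_l|$ for all $l$. This is the partial coloring lemma of Lovett and Meka \cite{LoMe15}. They state it for finitely many vectors, with coordinates arbitrarily close to $\pm1$; the present form follows by compactness.

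\begin{definition}
Let $\nu$ be a finite positive measure on a Borel set $Z\subset\Omega$, and let ${\mathcal K}$ be a family of functions on $Z$. Let $\Pi$ be a finite-dimensional space of bounded Borel functions on $Z$, and let ${\mathcal E}$ be a finite family of sets whose indicators belong to $\Pi$. We call $(\Pi,{\mathcal E})$ an {\em $\epsilon$-scheme} for ${\mathcal K}$ if every $K\in{\mathcal K}$ is the sum of an element of $\Pi$ and at most $k+2$ functions $\phi1_S$ with
\[
\phi\in{\mathcal F},\qquad S\in{\mathcal E},\qquad \nu(S)^{1/2}\sup_S|\phi|\le\epsilon.
\]
\end{definition}

\begin{lemma}\label{lem:quad}
Let $A\ge\max(1,\nu(Z))$ and let $j\ge0$ be an integer. Suppose that for every $i\ge j$ there is an $\epsilon_i$-scheme $(\Pi_i,{\mathcal E}_i)$ for ${\mathcal K}$ with $\dim\Pi_i\le A2^i$ and $\#{\mathcal E}_i\le2^iD_i$, where $D_i\ge2$ and $0<\epsilon_i\to0$. Then there is a positive measure $\mu$ of mass $\nu(Z)$, supported on at most $128A2^j$ points of $Z$, such that
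\[
\sup_{K\in{\mathcal K}}\Big|\int K\,d(\mu-\nu)\Big|\le C\sum_{i\ge j}2^{-i/2}\epsilon_i\sqrt{\log D_i}.
\]
The constant $C$ depends only on $A,d,k,P$.
\end{lemma}

\begin{proof}
Replacing $\Pi_i$ by $\R1+\Pi_j+\dots+\Pi_i$, we may assume that these spaces increase, contain the constants and have dimension at most $3A2^i$. Put $B:=128A$.

By Carath\'eodory's theorem, for every $J\ge j$ some positive measure on at most $B2^J$ points of $Z$ agrees with $\nu$ on $\Pi_J$. It gives each $S\in{\mathcal E}_J$ the mass $\nu(S)$, so its error on ${\mathcal K}$ is at most $2(k+2)A^{1/2}\epsilon_J$. This is below the required bound if $J$ is large. Starting from this measure, we reduce the support step by step.

Suppose that $\mu$ has $q$ atoms, where $B2^i<q\le B2^{i+1}$ and $i\ge j$, and that $\mu$ agrees with $\nu$ on $\Pi_i$. Let $z_1,\dots,z_{q'}$ be the $q'=\lceil q/2\rceil$ lightest atoms. Their masses $\mu_l$ are at most $2A/q$, so the vector $v(\phi):=(\mu_l\phi(z_l))_{l\le q'}$ satisfies
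\[
|v(\phi)|\le(2A/q)^{1/2}\|\phi\|_{L^2(\mu)}.
\]
For $S\in{\mathcal E}_i$ and $t\ge1$, take a net ${\mathcal N}_{S,t}$ as in (a), and put ${\mathcal N}_{S,0}:=\{0\}$. Assign to each $\phi\in{\mathcal N}_{S,t}$ a nearest element $\phi^-\in{\mathcal N}_{S,t-1}$.

We apply (b) to the vectors $v(\phi-\phi^-)$, with thresholds
\[
4\sqrt{\log D_i+(C_1+1)t},
\]
and to the vectors $v(\phi)$ for $\phi$ in a basis of $\Pi_i$, with threshold $0$. The sum in (b) is at most $2^i+3A2^i\le q'/16$. After changing the sign of the resulting $y$ if necessary, at least $q/8$ of its coordinates equal $-1$. Hence
\[
\mu':=\mu+\sum_{l\le q'}y_l\mu_l\delta_{z_l}
\]
is positive, has at most $7q/8$ atoms, and agrees with $\nu$ on $\Pi_i$. Telescoping along $\phi,\phi^-,\phi^{--},\dots$ and passing to the limit in $L^2(\mu)$, we obtain, for every $\phi\in{\mathcal F}_S$,
\[
\Big|\int\phi\,d(\mu'-\mu)\Big|\le Cq^{-1/2}\nu(S)^{1/2}\sum_{t\ge1}2^{-t}\sqrt{\log D_i+t}.
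\]
So this step adds at most $C2^{-i/2}\epsilon_i\sqrt{\log D_i}$ to the error on ${\mathcal K}$. We repeat it until at most $B2^j$ atoms remain. The index $i$ never increases, and each value occurs at most six times because $(7/8)^6<1/2$.
\end{proof}

We build schemes from partitions into boxes. For $\delta,h\in\{1,\frac12,\frac14,\dots\}$ with $\delta\le h$, divide $\Omega$ into half-open boxes with sides $\delta,\dots,\delta,h$. Let $\Pi(\delta,h)$ consist of the functions that are polynomials of degree at most $P$ on each box. Its dimension is $O(\delta^{1-d}h^{-1})$. Call $\ell(z)=a\cdot z+a_0$ {\em admissible} if $|a|_\infty=1$ and $|a_d|\le\delta/h$.

\begin{lemma}\label{lem:slab}
There is a family ${\mathcal E}(\delta,h)$ of $O(\delta^{1-d}h^{-1})$ unions of boxes, each of volume $O(\delta)$, such that every admissible $\ell$ has some $S\in{\mathcal E}(\delta,h)$ with
\[
\{z\in\Omega:|\ell(z)|\le\delta\}\subset S\subset\{z\in\Omega:|\ell(z)|\le(3d+3)\delta\}.
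\]
In particular, $\ell$ has constant sign on each box outside $S$.
\end{lemma}

\begin{proof}
If $|a_0|>d+1$, take $S=\emptyset$. Otherwise round each coefficient of $\ell$ toward zero to a multiple of $\delta$. This gives an admissible $\bar\ell$ with $|\ell-\bar\ell|\le(d+1)\delta$ on $\Omega$. Let $S$ be the union of the boxes that meet $\{|\bar\ell|\le(d+2)\delta\}$. The oscillation of $\bar\ell$ on a box is at most $d\delta$, so the inclusions and the volume bound follow.

It remains to count the functions $\bar\ell$. If $|a_i|=1$ for some $i<d$, there are $O(h^{-1})$ choices for the coefficient of $b$ and $O(\delta^{-1})$ choices for each of the other $d-1$ free coefficients. If $|a_d|=1$, then $h=\delta$ and there are $O(\delta^{-d})$ choices in all.
\end{proof}

\subsection{The upper bounds}

Let $f$ be a real-valued Schwartz function. Split its Fourier inversion integral into $d$ parts, according to which coordinate of $\xi$ is largest in modulus. By symmetry it suffices to approximate
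\[
F(x):=(2\pi)^{-d}\int_{|\xi'|_\infty\le|\xi_d|}\widehat f(\xi)e^{ix\cdot\xi}\,d\xi.
\]
Define real-valued functions $H$ and $g$ by
\[
\widehat H(\xi):=(2\pi)^{1-d}|\xi_d|^{d-1}\widehat f(\xi),\qquad
g(\eta,t):=\int_{\R^{d-1}}H(y',t-\eta\cdot y')\,dy'.
\]
Integrate by parts in $\xi'$, and $d+j$ times in $\xi_d$ on each half-line. This gives, for all $j,l\ge0$, the first of the estimates
\begin{equation}\label{eq:decay}
|\partial_d^jH(y)|\lesssim\frac{1}{(1+|y'|)^{l}(1+|y_d|)^{d+j}},\qquad
\sup_{\eta\in I}|\partial_t^jg(\eta,t)|\lesssim\frac1{(1+|t|)^{d+j}}.
\end{equation}
The second follows from the first. For a positive measure $\sigma$ on $I$, always of mass $2^{d-1}$, put
\[
F_\sigma(x):=\int_Ig(\eta,L_x(\eta))\,d\sigma(\eta).
\]
The Fourier transform of $g(\eta,\cdot)$ is $\widehat H(\tau\eta,\tau)$. The substitution $\xi=(\tau\eta,\tau)$ therefore shows that $F=F_{\sigma_0}$, where $\sigma_0$ is Lebesgue measure on $I$. We first discretize the directions.

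\begin{lemma}\label{lem:directions}
For every $N\ge1$ there is a measure $\sigma$ on at most $N$ points such that $\|F-F_\sigma\|_{(\alpha)}\lesssim N^{-\gamma/(d-1)}$.
\end{lemma}

\begin{proof}
The functions $F_\sigma$ are uniformly bounded, so we may assume that $N$ is large. Let $\nu$ be half of Lebesgue measure on $\Omega$, and put $\delta_i:=2^{-\lfloor i/(d-1)\rfloor}$. For a given $j$, let ${\mathcal K}$ consist of the functions
\[
(\eta,b)\mapsto\Big(\frac{L_x(\eta)}{\delta_j|x'|_\infty}\Big)_+^p\qquad(x'\ne0,\ p\in\{0,P\}).
\]
By Lemma \ref{lem:slab}, $(\Pi(\delta_i,1),{\mathcal E}(\delta_i,1))$ is an $O(\delta_i^{1/2})$-scheme for ${\mathcal K}$ whenever $i\ge j$. Thus Lemma \ref{lem:quad} applies, with $A$ and $D_i$ bounded independently of $i$ and $j$. Take the largest $j$ with $128A2^j\le N$, and let $\sigma$ be the projection of the resulting measure to $I$. With $m:=N^{1/(d-1)}$, we obtain
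\begin{equation}\label{eq:disc}
\Big|\int_IL_x(\eta)_+^p\,d(\sigma-\sigma_0)\Big|\lesssim m^{-d/2}\Big(\frac{1+|x'|}m\Big)^p\qquad(p\in\{0,P\}).
\end{equation}
This also holds for $x'=0$, because the two measures have the same mass.

Taylor's formula for $H(y',\cdot)$ and \eqref{eq:decay} give
\[
g(\eta,L_x(\eta))=\frac1{p!}\int_{\R^d}\partial_d^{p+1}H(y)\,L_{x-y}(\eta)_+^p\,dy.
\]
Integrating against $\sigma-\sigma_0$ and using \eqref{eq:decay} and \eqref{eq:disc}, we conclude that
\[
|F_\sigma(x)-F(x)|\lesssim m^{-d/2}\min\Big\{1,\Big(\frac{1+|x|}m\Big)^P\Big\}\le m^{-\gamma}(1+|x|)^\alpha.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let $n\ge2$. Then
\begin{equation}\label{eq:up1}
E_n(F,\alpha)\lesssim
\begin{cases}
n^{-\gamma/(d-1)}&(\alpha<\alpha_-),\\
n^{-s/d}(\log n)^{\kappa/d}&(\alpha=\alpha_-),\\
n^{-s/d}&(\alpha>\alpha_-).
\end{cases}
\end{equation}
If $\sigma$ is supported on at most $N$ points, then, uniformly in $\sigma$ and $N$,
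\begin{equation}\label{eq:up2}
E_n(F_\sigma,\alpha)\lesssim N^\kappa n^{-k-1}\sqrt{\log n}.
\end{equation}
\end{proposition}

\begin{proof}
{\em Reduction to bounded biases.}
Let $e_0,\dots,e_k$ be the Lagrange basis polynomials for the nodes $t_l=-1+2l/k$, and put
\[
G(t,b):=(t-b)_+^k-\sum_{l=0}^ke_l(b)(t-t_l)_+^k\qquad(t\in\R,\ |b|\le1).
\]
Interpolation reproduces the polynomial $b\mapsto(t-b)^k$. So $G$ vanishes for $|t|\ge1$, and it is bounded. Write $K_x(\eta,b):=G(L_x(\eta),b)$. As a function of $x$, this belongs to ${\mathcal X}_{k+2}$. We claim that it suffices to prove both estimates, uniformly in $\varphi$, for the functions
\begin{equation}\label{eq:Phi}
\Phi(x)=\int_\Omega K_x\,d\nu,\qquad d\nu=\varphi(\eta,b)\,db\,d\sigma(\eta),\qquad0\le\varphi\le1,
\end{equation}
where $\sigma=\sigma_0$ in the case of \eqref{eq:up1}.

To see this, take $\vartheta_0\in C_{\rm c}^\infty((-1,1))$ equal to $1$ on $[-\frac12,\frac12]$, and put $\vartheta_j(t):=\vartheta_0(t)-\vartheta_0(2t)$ for $j\ge1$. The functions $g_j(\eta,t):=2^{jd}\vartheta_j(t)g(\eta,2^jt)$ are supported in $|t|<1$, and $|\partial_t^{k+1}g_j|\lesssim1$ uniformly in $j$ by \eqref{eq:decay}. Since $\partial_t^{k+1}g_j(\eta,\cdot)$ is orthogonal to every $e_l$,
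\[
g_j(\eta,t)=\frac1{k!}\int_{-1}^1(\partial_t^{k+1}g_j)(\eta,b)\,G(t,b)\,db.
\]
Consequently
\[
F_\sigma(x)=C\sum_{j\ge0}2^{-jd}(\Phi_j^+-\Phi_j^-)(2^{-j}x),
\]
with $\Phi_j^\pm$ of the form \eqref{eq:Phi}. Approximate each $\Phi_j^\pm$ with $\lfloor n/(4(j+1)^2)\rfloor$ neurons, or by zero if this number is less than $2$. At most $n$ neurons are used. The substitution $x\mapsto2^{-j}x$ does not increase $\|\cdot\|_{(\alpha)}$, and the factor $2^{-jd}$ absorbs the loss of a power of $j+1$. This proves the claim.

We now apply Lemma \ref{lem:quad} to $\nu$ and
\[
{\mathcal K}:=\{(1+|x|)^{-\alpha}K_x\,:\,x\in\R^d\},
\]
with the largest $j$ such that $128A(k+2)2^j\le n$. Bounded $n$ can be ignored, as $\Phi$ is bounded. The resulting measure $\mu$ defines a network $x\mapsto\int K_x\,d\mu$ in ${\mathcal X}_n$, so it remains to construct the schemes.

\smallskip
{\em Proof of \eqref{eq:up1}.}
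Fix $i$ and put $m:=2^{\lfloor i/(d-1)\rfloor}$. For $\rho=1,2,4,\dots,m$ define
\[
T:=\sum_{\rho\le m}\rho^{d(\alpha_--\alpha)/\kappa},\qquad
\beta_\rho:=T^{-1}\rho^{d(\alpha_--\alpha)/\kappa}.
\]
Let $h_\rho$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $h_\rho^d\le(\rho/m)^{d-1}/\beta_\rho$, and put $\delta_\rho:=h_\rho/\rho$. Note that $h_m=1$. Set
\[
\Pi_i:=\sum_{\rho\le m}\Pi(\delta_\rho,h_\rho),\qquad
{\mathcal E}_i:=\bigcup_{\rho\le m}{\mathcal E}(\delta_\rho,h_\rho).
\]
Both $\dim\Pi_i$ and $\#{\mathcal E}_i$ are at most a constant times
\[
\sum_{\rho\le m}\rho^{d-1}h_\rho^{-d}\lesssim\sum_{\rho\le m}(\rho^{d-1}+\beta_\rho m^{d-1})\lesssim2^i.
\]

Suppose first that $|x'|_\infty<m$. Choose $\rho\le m$ with $\rho\le\max(1,|x'|_\infty)<2\rho$. Each of the affine functions $L_x(\eta)-b$ and $L_x(\eta)-t_l$ is either constant or equal to $c\ell$, where $0<c<2\rho$ and $\ell$ is admissible for $(\delta_\rho,h_\rho)$. Let $S$ be the set that Lemma \ref{lem:slab} assigns to $\ell$. The corresponding term of $K_x$ is a polynomial on each box outside $S$, and it is $O(h_\rho^k)$ on $S$. Also $\nu(S)\lesssim\delta_\rho$.

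If $|x'|_\infty\ge m$, take $\rho=m$ and $\ell=L_x/|x'|_\infty$. The function $K_x$ vanishes wherever $|\ell|>\delta_m=1/m$. So $K_x=K_x1_S$, and again $|K_x|\lesssim h_\rho^k$ and $\nu(S)\lesssim\delta_\rho$.

In both cases $1+|x|\ge\rho$. Since $\alpha_-+\frac12=(d-1)\kappa/d$, we have
\[
\rho^{-\alpha}h_\rho^k\delta_\rho^{1/2}=\rho^{-\alpha-1/2}h_\rho^\kappa
\le m^{-(d-1)\kappa/d}\rho^{\alpha_--\alpha}\beta_\rho^{-\kappa/d}
=m^{-(d-1)\kappa/d}\,T^{\kappa/d}.
\]
Thus we can take $\epsilon_i=Cm^{-(d-1)\kappa/d}T^{\kappa/d}$, with $D_i$ bounded. In the three cases of \eqref{eq:up1}, $T^{\kappa/d}$ is $O(m^{\alpha_--\alpha})$, $O((i+1)^{\kappa/d})$ and $O(1)$, respectively. Hence $\epsilon_i\to0$, and $2^{-i/2}\epsilon_i$ is bounded by a constant times
\[
2^{-i\gamma/(d-1)},\qquad2^{-is/d}(i+1)^{\kappa/d},\qquad2^{-is/d},
\]
respectively. Summing over $i\ge j$ proves \eqref{eq:up1}.

\smallskip
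{\em Proof of \eqref{eq:up2}.}
Let $Z:={\rm supp}\,\sigma\times[-1,1)$. If $2^i\ge N$, let $h$ be the largest power of $\frac12$ not exceeding $N2^{-i}$. Divide $Z$ into $O(2^i)$ cells $\{\eta\}\times J$, where $J$ is a half-open dyadic interval of length $h$. Let $\Pi_i$ consist of the functions that are polynomials of degree at most $k$ in $b$ on each cell.

Let $S_x$ be the union of the cells with $L_x(\eta)\in J$, and let ${\mathcal E}_i$ be the family of all these sets. Then
\[
K_x-(L_x(\eta)-b)_+^k1_{S_x}\in\Pi_i,\qquad\nu(S_x)\lesssim h,
\]
and the subtracted function is bounded by $h^k$. The set $S_x$ is determined by the signs of $O(2^i)$ affine functions of $x\in\R^d$, so $\#{\mathcal E}_i\lesssim2^{id}$.

If $2^i<N$, take $\Pi_i=\R1$ and ${\mathcal E}_i=\{Z\}$. In both cases we have a scheme with $\epsilon_i=C(N2^{-i})^\kappa$ and $D_i=C2^{id}$. The error in Lemma \ref{lem:quad} is therefore $O(N^\kappa2^{-j(k+1)}\sqrt{j+1})$, which proves \eqref{eq:up2}.
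\end{proof}

\subsection{Conclusion of the proof}

For $\alpha\le\alpha_+$, the upper bounds of Theorem \ref{thm:main} follow by applying \eqref{eq:up1} to each of the $d$ parts of $f$. For $\alpha\le\alpha_-$, the lower bound is \eqref{eq:low1}.

For $\alpha_-<\alpha\le\alpha_+$, use \eqref{eq:low2} with $m=n^{1/d}$. The second term in the parentheses equals $n^{s/d}$. The first is $O(n^{s/d})$ if $\alpha<\alpha_+$, since then $\gamma<s$. It is $O(n^{s/d}\log n)$ if $\alpha=\alpha_+$.

Finally let $\alpha>\alpha_+$, and choose $m=n^{(k+1)/(\gamma+(d-1)\kappa)}$, so that
\[
m^\gamma=n^{k+1}m^{-(d-1)\kappa}=n^{r(\alpha)}.
\]
As $\gamma>s$, \eqref{eq:low2} gives $E_n(f,\alpha)\gtrsim n^{-r(\alpha)}$. For the upper bound, take $\sigma$ from Lemma \ref{lem:directions} with $N=\lceil m^{d-1}\rceil$. By \eqref{eq:up2},
\[
E_n(F,\alpha)\lesssim m^{-\gamma}+m^{(d-1)\kappa}n^{-k-1}\sqrt{\log n}\lesssim n^{-r(\alpha)}\sqrt{\log n}.
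\]
The same holds for the other parts of $f$, and Theorem \ref{thm:main} is proved. \qed

\begin{remark}
The lower bounds use only that $0\ne f\in H^s(\R^d)$. For nonzero Schwartz functions, \eqref{eq:low1} and Lemma \ref{lem:directions} show that $E_n^*(f,\alpha)$ has the exact order $n^{-\gamma/(d-1)}$. So for $\alpha<\alpha_-$ no continuous activation has a better order than ${\rm ReLU}^k$, even if it is chosen separately for each neuron. For $\alpha>\alpha_-$ this freedom gains a power of $n$. We do not know whether the logarithmic factors in Theorem \ref{thm:main} can be removed.
\end{remark}

\end{document}
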